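\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\A}{\mat{A}}
\newcommand{\HH}{\mat{H}}
\newcommand{\Sb}{\overline{\mat{S}}}
\newcommand{\uu}{\vec{u}}
\newcommand{\ee}{\vec{e}}
\newcommand{\ff}{\vec{f}}
\newcommand{\xs}{\vec{x}_\star}
\newcommand{\xh}{\widehat{\vec{x}}}
\newcommand{\kd}{\kappa_{\rm dem}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Randomized Kaczmarz with selective queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
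Tail-averaged randomized Kaczmarz (TARK) solves a least-squares problem with $d$ unknowns in $\mathcal{O}(d)$ memory.
Its error bound after $t$ steps has the prefactor $(2\kd^2-1)/t$, where $\kd$ is the Demmel condition number.
The accompanying lower bound, which counts entries of the right-hand side, is only $d/t$.
This paper closes the gap without forming a preconditioner.
The idea is to run a few copies of TARK on pure noise and let their outputs decide which entries of the right-hand side to read.
With $t$ sampled rows and $\ell$ entries read on average, the resulting method has the prefactor $(1+\eta)\max\{\kd^2/t,\,d/\ell\}$ for any fixed $\eta>0$, once this maximum is small.
It needs $\mathcal{O}(d)$ memory, $\mathcal{O}(d)$ operations per row, and no estimate of $\kd$.
Both terms in the maximum are optimal, including the constant.
An extension attains the optimal prefactor for each individual matrix.
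\end{abstract}

\section{Introduction}

Consider the linear least-squares problem
\begin{equation}\label{eq:ls}
  \min_{\vec{x}\in\real^d}\ \norm{\vec{b}-\A\vec{x}}^2,
  \qquad \A\in\real^{n\times d},\quad \vec{b}\in\real^n,\quad n>d,
\end{equation}
with minimum-norm solution $\xs=\A^+\vec{b}$ and residual $\vec{r}=\vec{b}-\A\xs$.
When the problem is too large to factorize, it can be attacked by a \emph{row-access} method, which looks at one equation at a time and keeps a few vectors of length $d$.

Such a method consumes two resources: rows of $\A$ and entries of $\vec{b}$.
Their prices can be very different.
In function approximation, a row is a list of basis function values, while an entry of $\vec{b}$ may require a simulation or a measurement.
Kaczmarz methods spend the two resources at the same rate.
This paper shows that a fraction of about $d/\kd^2$ of the entries is enough, and that the right entries can be recognized on the fly in linear memory.

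\subsection{Tail-averaged randomized Kaczmarz}

Write $\vec{a}_i^\top$ for the rows of $\A$, which we assume are nonzero.
The symbol $\norm{\cdot}$ is the Euclidean or spectral norm, and $\kd\coloneqq\norm{\A^+}\,\norm{\A}_{\rm F}$.
We distinguish two ways of touching the data:
\begin{itemize}
\item A \emph{\textbf{draw}} samples an index $i$ with probability $p_i=\norm{\vec{a}_i}^2/\norm{\A}_{\rm F}^2$, independently of the past, and returns the unit row $\uu=\vec{a}_i/\norm{\vec{a}_i}$.
\item A \emph{\textbf{query}} returns the scaled entry $\beta=b_i/\norm{\vec{a}_i}$ for a row that has been drawn.
\end{itemize}
Randomized Kaczmarz (RK) \cite{SV} makes one draw and one query per step and sets $\vec{x}_{s+1}=\vec{x}_s+(\beta_s-\uu_s^\top\vec{x}_s)\uu_s$.
Epperly, Goldshlager, and Webber \cite{EGW} proposed to output the mean $\overline{\vec{x}}_t$ of $\vec{x}_{t_{\rm b}},\ldots,\vec{x}_{t-1}$, and they proved the following bound.

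\begin{theorem}[TARK {\cite[Thm.~2]{EGW}}]\label{thm:tark}
If $\vec{x}_0\in\operatorname{range}(\A^\top)$, then
\[
  \E\norm{\overline{\vec{x}}_t-\xs}^2
  \le (1-\kd^{-2})^{t_{\rm b}}\norm{\vec{x}_0-\xs}^2
  +\frac{2\kd^2-1}{t-t_{\rm b}}\,\norm{\A^+}^2\norm{\vec{r}}^2 .
\]
\end{theorem}

They also showed that a method which reads $t$ entries of $\vec{b}$ cannot have a prefactor below $d/t$ \cite[Prop.~1]{EGW}, and they singled out the gap between $\kd^2$ and $d$ as a target for improvement.
The ratio $\kd^2/d$ can be arbitrarily large.
Existing methods address parts of this gap:
\begin{itemize}
\item Bound-optimized RK \cite{Whiting} lowers the asymptotic prefactor to $\kd^2/t$ if $\kd$ is known.
Averaged stochastic gradient descent with small steps \cite{PJ,Jain} and streaming SVRG \cite{FGKS} also remove the factor of two.
All of these methods query nearly every row they draw.
\item Variance-reduced RK \cite{XQH} converges exponentially on inconsistent problems.
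It reads all of $\vec{b}$ and stores a vector of length $n$.
\item Preconditioned Kaczmarz methods \cite[App.~C]{EGW}, \cite{GM} and leveraged volume sampling \cite{DWH} need a number of queries that is independent of $\kd$.
They first factorize or sketch the whole matrix.
\item The closest earlier result is due to Chen and Price \cite{CP}.
In the present notation, they reach the prefactor $\varepsilon$ with $\mathcal{O}(d/\varepsilon)$ queries and $\mathcal{O}(\mu\log d+\mu/\varepsilon)$ draws, where $\mu\le\kd^2$ is the largest ratio of a leverage score to its sampling probability.
Their method works with $d\times d$ matrices, as does online active regression \cite{CLS}, and their bounds hold up to unspecified constant factors.
\end{itemize}

\subsection{Selective tail-averaged randomized Kaczmarz}

The new method is assembled from three subroutines.
Every call uses fresh draws and handles them one at a time.
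\begin{itemize}
\item $\textsc{Probe}(m,k,\omega)$ runs TARK with relaxation $\omega\in(0,1]$ on pure noise.
Draw $\uu_1,\ldots,\uu_{m-1}$, put $\nu=\omega/(2-\omega)$, and compute
\begin{equation}\label{eq:probe}
  \vec{w}_1\sim\mathcal{N}(\vec{0},\nu\Id),\qquad
  \vec{w}_{s+1}=\vec{w}_s+\omega\,(\zeta_s-\uu_s^\top\vec{w}_s)\,\uu_s,\qquad
  \overline{\vec{w}}=\frac1m\sum_{s=1}^m\vec{w}_s,
\end{equation}
with independent $\zeta_s\sim\mathcal{N}(0,1)$.
Run $k$ copies on the same rows with independent Gaussian inputs.
Return the function $\phi(\uu)=\frac1k\sum_{j=1}^k(\uu^\top\overline{\vec{w}}^{(j)})^2$, stored as $k$ vectors.

\item $\textsc{Select}(m,\pi,\vec{x})$ estimates the mean RK step at $\vec{x}$.
Draw $\uu_1,\ldots,\uu_m$ and query row $s$ with probability $\pi(\uu_s)$.
Return
\begin{equation}\label{eq:select}
  \ff=\frac1m\sum_{s\text{ queried}}\frac{\beta_s-\uu_s^\top\vec{x}}{\pi(\uu_s)}\,\uu_s .
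\end{equation}

\item $\textsc{Solve}(m,\ff)$ turns $\ff$ into a correction.
Draw $\uu_1,\ldots,\uu_{m-1}$ and return $\mat{S}\ff$, where
\begin{equation}\label{eq:solve}
  \vec{v}_1=\ff,\qquad
  \vec{v}_{s+1}=\vec{v}_s-(\uu_s^\top\vec{v}_s)\,\uu_s+\ff,\qquad
  \mat{S}\ff\coloneqq\frac1m\sum_{s=1}^m\vec{v}_s .
\end{equation}
\end{itemize}
Only \textsc{Select} makes queries.
\emph{Selective TARK} (STARK) repeats the three subroutines in rounds and averages the tail of the iterates; see Algorithm~\ref{alg:stark}.
It stores $\mathcal{O}(d)$ numbers and performs $\mathcal{O}(d)$ operations per draw.

\begin{algorithm}[t]
\caption{Selective tail-averaged randomized Kaczmarz (STARK)}\label{alg:stark}
\begin{algorithmic}[1]
\Require Initial estimate $\vec{x}_0$, round length $m$, burn-in rounds $J_{\rm b}$, total rounds $J$
\For{$j=0,\ldots,J-1$}
  \State $\phi=\textsc{Probe}(m,3,1)$
  \State $\ff=\textsc{Select}(m,\min\{1,3\phi\},\vec{x}_j)$
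  \State $\vec{x}_{j+1}=\vec{x}_j+\frac1{18}\,\textsc{Solve}(m,\ff)$
\EndFor
\State \Return $\overline{\vec{x}}=\bigl(\sum_{j=J_{\rm b}}^{J-1}\vec{x}_j\bigr)/(J-J_{\rm b})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Error bound for STARK]\label{thm:stark}
Let $\vec{x}_0\in\operatorname{range}(\A^\top)$, let $m\ge1$, and put $\gamma=m/(m+2\kd^2)$.
Each round of STARK makes at most $3m$ draws and at most $6d$ queries in expectation.
If $J-J_{\rm b}\ge36/\gamma$, then
\[
  \E\norm{\A(\overline{\vec{x}}-\xs)}^2
  \le\Bigl(1-\frac{\gamma}{18}\Bigr)^{J_{\rm b}}\norm{\A(\vec{x}_0-\xs)}^2
  +\frac{36}{\gamma\,(J-J_{\rm b})}\,\norm{\vec{r}}^2 .
\]
\end{theorem}

For $m\le\kd^2$, STARK matches the rates of TARK per draw, up to constants.
For $m\ge\kd^2$, its rates per query are those of Theorem~\ref{thm:tark} with $\kd^2$ replaced by $\mathcal{O}(d)$, in both the exponential and the polynomial term.

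The constants become optimal after one long final round, as described in Algorithm~\ref{alg:refined}.
This is the main result.
Here and below, $c$, $c_0$, and $C$ are positive absolute constants, and $C$ may change from line to line.

\begin{algorithm}[t]
\caption{Refined STARK}\label{alg:refined}
\begin{algorithmic}[1]
\Require Initial estimate $\vec{x}_0$, draw budget $t$, query budget $\ell\le t$, tolerance $\delta\in(0,1/20]$
\State $m=\lceil 2dt/\ell\rceil$,\quad $J_{\rm b}=\lfloor\delta t/(6m)\rfloor$,\quad $L=\lfloor\delta t\rfloor$,\quad $N=\lfloor(1-4\delta)t\rfloor$,\quad $k=\lceil\delta^{-2}\rceil$
\State $\overline{\vec{x}}=\textsc{Stark}(\vec{x}_0,m,J_{\rm b},2J_{\rm b})$ \label{line:pilot}
\State $g=\frac{(2-\delta)L}{2d}\,\textsc{Probe}(L,k,\delta)$ \label{line:score}
\State $\ff=\textsc{Select}(N,\min\{1,\ell g/t\},\overline{\vec{x}})$ \label{line:select}
\State \Return $\xh=\overline{\vec{x}}+\textsc{Solve}(L,\ff)$
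\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimal prefactor in linear memory]\label{thm:main}
Let $\vec{x}_0\in\operatorname{range}(\A^\top)$ and $\eta\in(0,1]$.
Suppose the budgets $\ell\le t$ satisfy
\[
  q\coloneqq\max\Bigl\{\frac{\kd^2}{t},\,\frac{d}{\ell}\Bigr\}\le c\,\eta^4 .
\]
Refined STARK with $\delta=c_0\eta$ makes at most $t$ draws and at most $\ell$ queries in expectation.
It uses $\mathcal{O}(d/\eta^2)$ memory and $\mathcal{O}(d/\eta^2)$ operations per draw, and
\[
  \E\norm{\xh-\xs}^2
  \le\underbrace{e^{-c\eta/q}\,\norm{\A^+}^2\norm{\A(\vec{x}_0-\xs)}^2}_{\text{initial error}}
  +\underbrace{(1+\eta)\max\Bigl\{\frac{\kd^2}{t},\,\frac{d}{\ell}\Bigr\}\,\norm{\A^+}^2\norm{\vec{r}}^2}_{\text{sampling error}} .
\]
The same bound holds for the larger quantity $\norm{\A^+}^2\,\E\norm{\A(\xh-\xs)}^2$.
\end{theorem}

At high accuracy, refined STARK therefore meets the guarantee of Theorem~\ref{thm:tark} with about half as many draws and with about $d/(2\kd^2)$ times as many queries.
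Neither count can be lowered further, even with unlimited memory (Subsection~\ref{sec:optimal}).
Table~\ref{tab:compare} summarizes the comparison.
To our knowledge, no earlier linear-memory method was shown to attain the order $d/\ell$.

\begin{table}[t]
\centering
\begin{tabular}{lccc}\toprule
Method & Rows of $\A$ & Entries of $\vec{b}$ & Memory\\\midrule
TARK \cite{EGW} & $(2\kd^2-1)/\varepsilon$ & $(2\kd^2-1)/\varepsilon$ & $\mathcal{O}(d)$\\
Bound-optimized RK \cite{Whiting} & $\kd^2/\varepsilon$ & $\kd^2/\varepsilon$ & $\mathcal{O}(d)$\\
Preconditioned TARK \cite{EGW} & all & $\mathcal{O}(d/\varepsilon)$ & $\Omega(d^2)$\\
Chen--Price \cite{CP} & $\mathcal{O}(\kd^2/\varepsilon)$ & $\mathcal{O}(d/\varepsilon)$ & $\Omega(d^2)$\\\midrule
Refined STARK & $(1+\eta)\,\kd^2/\varepsilon$ & $(1+\eta)\,d/\varepsilon$ & $\mathcal{O}(d/\eta^2)$\\
Lower bound & $\kd^2/\varepsilon$ & $d/\varepsilon$ & any\\\bottomrule
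\end{tabular}
\caption{Worst-case cost of reaching mean square error $\varepsilon\norm{\A^+}^2\norm{\vec{r}}^2$ on very tall problems, to leading order as $\varepsilon\to0$.}
\label{tab:compare}
\end{table}

Several ingredients are borrowed.
Estimating leverage scores from random probe vectors is an idea of Spielman and Srivastava \cite{SS}, and Agarwal et al.\ \cite{AKK} combined it with iterative regression solvers.
Solving a problem with noisy data is a known way to generate Gaussian samples \cite{PY}.
The query rule is in the spirit of query by committee \cite{SOS} and importance-weighted active learning \cite{BDL}.
The recursion \eqref{eq:solve} is the inverse-Hessian estimator of \cite{ABH}, and a batch gradient followed by a stochastic solve is the pattern of streaming SVRG \cite{FGKS}.
The usual analysis of probes calls for about $\log n$ accurate solves.
The key point here is Lemma~\ref{lem:probe}, which shows that three probes control the variance however inaccurate the solves are.

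\section{Analysis of selective tail-averaged randomized Kaczmarz}

Subsection~\ref{sec:proof} establishes Theorems~\ref{thm:stark} and~\ref{thm:main}.
Subsection~\ref{sec:optimal} identifies the best prefactor for each matrix, and Subsection~\ref{sec:semi} treats problems with a continuum of rows.

\subsection{Proof of main theorem}\label{sec:proof}

The iterates $\vec{x}_j$ stay in $\operatorname{range}(\A^\top)$, and the components of the probes outside this space have no effect.
We therefore work inside $\operatorname{range}(\A^\top)$.
For a random draw $(\uu,\beta)$, set
\[
  \HH=\E\,\uu\uu^\top=\frac{\A^\top\A}{\norm{\A}_{\rm F}^2},\qquad
  K=\kd^2,\qquad
  \xi=\beta-\uu^\top\xs,\qquad
  \sigma^2=\E\,\xi^2=\frac{\norm{\vec{r}}^2}{\norm{\A}_{\rm F}^2}.
\]
Then $K^{-1}\Id\preceq\HH\preceq\Id$, and the normal equations say $\E\,\xi\uu=\vec{0}$.
Write $\norm{\vec{v}}_{\mat{W}}^2=\vec{v}^\top\mat{W}\vec{v}$.
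There is one lemma for each subroutine.

\begin{lemma}[Probes]\label{lem:probe}
Let $\phi=\textsc{Probe}(m,k,\omega)$.
\begin{enumerate}
\item[(a)] For an independent draw $\uu$, it holds that $\E\phi(\uu)\le 2d/((2-\omega)m)$.
\item[(b)] Fix a unit vector $\uu$. Then $\phi(\uu)=V(\uu)\,Z$, where $V(\uu)>0$ depends only on the rows $\uu_1,\ldots,\uu_{m-1}$, and $kZ\sim\chi^2_k$ is independent of these rows. For every vector $\vec{y}$,
\begin{equation}\label{eq:harmonic}
  \frac{(\uu^\top\vec{y})^2}{V(\uu)}\le\frac{\norm{\vec{y}}^2}{\nu}+\sum_{s=1}^{m-1}(\uu_s^\top\vec{y})^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\nu(1-\omega)^2+\omega^2=\nu$, each step of \eqref{eq:probe} preserves the law $\mathcal{N}(\vec{0},\nu\Id)$.
Also $\E[\vec{w}_{s+1}\mid\vec{w}_1,\ldots,\vec{w}_s]=(\Id-\omega\HH)\vec{w}_s$.
Hence $\E\,\vec{w}_s\vec{w}_r^\top=\nu(\Id-\omega\HH)^{|s-r|}$.
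Summing over the eigenvalues $\lambda$ of $\HH$ gives
\[
  \E\phi(\uu)=\E\norm{\overline{\vec{w}}}_{\HH}^2
  =\frac{\nu}{m^2}\sum_\lambda\lambda\sum_{r,s=1}^m(1-\omega\lambda)^{|s-r|}
  \le\frac{\nu}{m}\cdot\frac{2d}{\omega}=\frac{2d}{(2-\omega)m}.
\]

(b) Condition on the rows.
The output is linear in the Gaussian inputs, so
\[
  \uu^\top\overline{\vec{w}}=\vec{\alpha}_0^\top\vec{w}_1+\sum_{s=1}^{m-1}\alpha_s\zeta_s
\]
with coefficients determined by the rows.
This is a centered Gaussian with variance $V(\uu)=\nu\norm{\vec{\alpha}_0}^2+\sum_s\alpha_s^2$, and the $k$ copies are conditionally independent.

Now argue as in the Gauss--Markov theorem.
If the inputs were $\vec{w}_1=\vec{y}$ and $\zeta_s=\uu_s^\top\vec{y}$, every iterate would equal $\vec{y}$.
Therefore $\uu^\top\vec{y}=\vec{\alpha}_0^\top\vec{y}+\sum_s\alpha_s\,\uu_s^\top\vec{y}$.
The choice $\vec{y}=\uu$ shows $V(\uu)>0$, and the Cauchy--Schwarz inequality yields \eqref{eq:harmonic}.
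\end{proof}

\begin{lemma}[Selective queries]\label{lem:select}
Fix $\vec{x}$ and let $\ee=\vec{x}-\xs$.
Let $\pi$ be a random function with $\pi(\uu)\in(0,1]$ almost surely for each row $\uu$.
Then $\textsc{Select}(m,\pi,\vec{x})=-\HH\ee+\vec{z}$, where $\E\vec{z}=\vec{0}$ and, for every fixed $\mat{W}\succeq\mat{0}$,
\[
  \E\norm{\vec{z}}_{\mat{W}}^2
  \le\frac1m\,\max_{\text{rows }\uu}\Bigl\{\norm{\uu}_{\mat{W}}^2\,\E\frac1{\pi(\uu)}\Bigr\}\,\bigl(\sigma^2+\norm{\ee}_{\HH}^2\bigr).
\]
\end{lemma}

\begin{proof}
Given $\pi$, the vector \eqref{eq:select} is an average of $m$ independent terms.
Each has mean $\E(\xi-\uu^\top\ee)\uu=-\HH\ee$ and mean square $\mat{W}$-norm $\E_{\uu,\xi}[(\xi-\uu^\top\ee)^2\norm{\uu}_{\mat{W}}^2/\pi(\uu)]$.
Bound the variance by the mean square, average over $\pi$, and use $\E(\xi-\uu^\top\ee)^2=\sigma^2+\norm{\ee}_{\HH}^2$.
\end{proof}

\begin{lemma}[Solves without queries]\label{lem:solve}
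Let $\mat{S}$ be the random matrix defined by \eqref{eq:solve}, and let $\Sb=\E\mat{S}$.
Then $\Sb$ is a polynomial in $\HH$, and the following hold for every fixed $\ff$.
\begin{enumerate}
\item[(a)] $\bigl(\HH+\tfrac2m\Id\bigr)^{-1}\preceq\Sb\preceq m\bigl(\Id+(m-1)\HH\bigr)^{-1}\preceq\HH^{-1}$.
\item[(b)] $\E\norm{\mat{S}\ff}_{\Sb^{-1}}^2\le6\,\norm{\ff}_{\Sb}^2$.
\item[(c)] $\E\norm{\HH\mat{S}\ff-\ff}^2\le\frac4m\norm{\ff}_{\HH^{-1}}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\E\vec{v}_s=\sum_{j=0}^{s-1}(\Id-\HH)^j\ff$.
Thus an eigenvalue $\lambda\in(0,1]$ of $\HH$ corresponds to the eigenvalue $\varsigma=\frac1m\sum_{j=0}^{m-1}(m-j)(1-\lambda)^j$ of $\Sb$.
With $\alpha=\frac1m\sum_{s=1}^m(1-\lambda)^s$,
\[
  \lambda\varsigma=1-\alpha,\qquad
  \frac{(1-\lambda)\varsigma}{m}\le\alpha\le\frac{1-e^{-m\lambda}}{m\lambda}\le\frac{2}{2+m\lambda}.
\]
The lower bound on $\alpha$ gives $\varsigma\le m/(1+(m-1)\lambda)\le1/\lambda$.
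The upper bound gives $\varsigma\ge1/(\lambda+2/m)$.

(b) Introduce one more draw $\uu_m$ for the analysis.
Put $\vec{v}_0'=\vec{0}$ and $\vec{v}_s'=(\Id-\uu_s\uu_s^\top)\vec{v}_s$, so that $\vec{v}_s=\vec{v}'_{s-1}+\ff$.
Then
\[
  \norm{\vec{v}_s}^2\le\norm{\vec{v}_{s-1}'}^2+2\ff^\top\vec{v}_s,\qquad
  \E\norm{\vec{v}_s'}^2=\E\norm{\vec{v}_s}^2-\E\norm{\vec{v}_s}_{\HH}^2 .
\]
Sum these relations and use $\ff^\top\E\vec{v}_j\ge0$.
For every $s\le m$,
\begin{equation}\label{eq:energy}
  \E\norm{\vec{v}_s}^2
  \le\E\norm{\vec{v}_s'}^2+\sum_{j=1}^s\E\norm{\vec{v}_j}_{\HH}^2
  \le2\sum_{j=1}^m\ff^\top\E\vec{v}_j=2m\norm{\ff}_{\Sb}^2 .
\end{equation}
By convexity, $\E\norm{\mat{S}\ff}_{\HH}^2\le2\norm{\ff}_{\Sb}^2$ and $\E\norm{\mat{S}\ff}^2\le2m\norm{\ff}_{\Sb}^2$.
The claim follows from $\Sb^{-1}\preceq\HH+\frac2m\Id$.

(c) Unrolling the recursion gives $\vec{v}_m'=m\ff-\sum_{s=1}^m\uu_s\uu_s^\top\vec{v}_s$, and hence
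\[
  m(\ff-\HH\mat{S}\ff)=\vec{v}_m'+\sum_{s=1}^m(\uu_s\uu_s^\top-\HH)\vec{v}_s .
\]
The summands are martingale differences with mean square norm at most $\E\norm{\vec{v}_s}_{\HH}^2$.
By \eqref{eq:energy} and part (a), the right-hand side has mean square norm at most $4m\norm{\ff}_{\HH^{-1}}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stark}]
By Lemma~\ref{lem:probe}(a), a round makes at most $3m\E\phi(\uu)\le6d$ queries in expectation.

We first bound the importance weights.
Fix a row $\uu$ and set $\vec{y}=(\Id+(m-1)\HH)^{-1}\uu$ and $\tau=\uu^\top\vec{y}\le1$.
Here $\nu=1$, so the right-hand side of \eqref{eq:harmonic} has mean $\tau$.
Thus $\E[1/V(\uu)]\le1/\tau$.
The reciprocal of a $\chi_3^2$ variable has mean one, which is the reason for using three probes.
For $\pi=\min\{1,3\phi\}$, Lemma~\ref{lem:solve}(a) now gives
\[
  \frac1m\norm{\uu}_{\Sb}^2\;\E\frac1{\pi(\uu)}\le\tau\Bigl(1+\frac1\tau\Bigr)\le2 .
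\]

Next consider one round, conditional on the earlier rounds.
Write $\ee_j=\vec{x}_j-\xs$ and $\theta=1/18$.
Lemma~\ref{lem:select} and $\HH\Sb\HH\preceq\HH$ show that
\[
  \E\ff=-\HH\ee_j,\qquad \E\norm{\ff}_{\Sb}^2\le3\norm{\ee_j}_{\HH}^2+2\sigma^2 .
\]
The update is $\ee_{j+1}=\ee_j+\theta\mat{S}\ff$ with $\mat{S}$ independent of $\ff$.
Expand the square, apply Lemma~\ref{lem:solve}(b), and take total expectations.
The quantity $\Phi_j=\E\norm{\ee_j}_{\Sb^{-1}}^2$ satisfies
\begin{equation}\label{eq:descent}
  \Phi_{j+1}\le\Phi_j-(2\theta-18\theta^2)\E\norm{\ee_j}_{\HH}^2+12\theta^2\sigma^2
  =\Phi_j-\theta\E\norm{\ee_j}_{\HH}^2+12\theta^2\sigma^2 .
\end{equation}
Lemma~\ref{lem:solve}(a) implies $\gamma\Sb^{-1}\preceq\HH\preceq\Sb^{-1}$.
Put $T=J-J_{\rm b}$.
Iterating \eqref{eq:descent} over the burn-in and summing it over the tail yields
\[
  \Phi_{J_{\rm b}}\le\frac{(1-\theta\gamma)^{J_{\rm b}}\norm{\ee_0}_{\HH}^2+12\theta\sigma^2}{\gamma},
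  \qquad
  \sum_{j=J_{\rm b}}^{J-1}\E\norm{\ee_j}_{\HH}^2\le\frac{\Phi_{J_{\rm b}}}{\theta}+12\theta T\sigma^2 .
\]

Finally, bound the correlations between iterates as in \cite{EGW}.
The conditional mean of $\ee_{j+1}$ is $(\Id-\theta\Sb\HH)\ee_j$.
This matrix is a polynomial in $\HH$ with eigenvalues in $[0,1-\theta\gamma]$.
Hence $\E\,\ee_i^\top\HH\ee_j\le(1-\theta\gamma)^{j-i}\E\norm{\ee_i}_{\HH}^2$ for $i\le j$, and
\[
  \E\norm{\overline{\vec{x}}-\xs}_{\HH}^2
  \le\frac{2}{\theta\gamma T^2}\sum_{j=J_{\rm b}}^{J-1}\E\norm{\ee_j}_{\HH}^2
  \le\frac{2(1-\theta\gamma)^{J_{\rm b}}}{(\theta\gamma T)^2}\norm{\ee_0}_{\HH}^2
  +\frac{24\sigma^2}{\gamma T}\Bigl(1+\frac1{\theta\gamma T}\Bigr).
\]
By assumption $\theta\gamma T\ge2$.
Multiplying by $\norm{\A}_{\rm F}^2$ gives the theorem.
\end{proof}

We analyze the final round of Algorithm~\ref{alg:refined} in two norms at once, since both will be needed.
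For $\mat{W}\in\{\HH,\Id\}$, define $\psi(\uu)=\norm{\HH^{-1}\uu}_{\mat{W}}^2$ and
\begin{align*}
  \overline\psi&=d, & q_{\mat{W}}&=q &&\text{if }\mat{W}=\HH,\\
  \overline\psi&=\tr\HH^{-1}, & q_{\mat{W}}&=\max\bigl\{\max\nolimits_{\uu}\psi(\uu)/t,\ \overline\psi/\ell\bigr\} &&\text{if }\mat{W}=\Id.
\end{align*}
In both cases, $q_{\mat{W}}$ is at least $\overline\psi/\ell$ and at least $\psi(\uu)/t$ for every row $\uu$.

\begin{lemma}[Refinement]\label{lem:refine}
Assume $q\le\delta^4$.
If $\mat{W}=\Id$, assume also that $\A$ has full column rank and $L\ge K^2/\delta^4$.
Suppose line~\ref{line:score} of Algorithm~\ref{alg:refined} uses at most $2L$ fresh draws and no queries to produce a positive random function $g$ with
\begin{equation}\label{eq:score}
  \E g(\uu)\le1\ \text{ for an independent draw }\uu,
  \qquad
  \E\Bigl(\frac{\psi(\uu)}{\overline\psi\,g(\uu)}-1\Bigr)_+\le C\delta\ \text{ for each fixed row }\uu .
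\end{equation}
Then the algorithm respects both budgets, and
\[
  \E\norm{\xh-\xs}_{\mat{W}}^2\le(1+C\delta)\,q_{\mat{W}}\,\sigma^2+C\,(q_{\mat{W}}+\delta^2)\,E_0,
  \qquad E_0\coloneqq e^{-\delta/(1080q)}\norm{\vec{x}_0-\xs}_{\HH}^2 .
\]
\end{lemma}

\begin{proof}
Line~\ref{line:pilot} makes at most $6mJ_{\rm b}\le\delta t$ draws and $12dJ_{\rm b}\le\delta\ell$ expected queries.
Line~\ref{line:select} makes at most $N\ell/t\le(1-4\delta)\ell$ expected queries.
The total number of draws is at most $\delta t+2L+N+L\le t$.

Since $m\le3qt$ and $K\le qt$, we have $\delta t/(6m)\ge1$ and
\[
  \gamma J_{\rm b}\ge\frac{\delta t}{12(m+2K)}\ge\frac{\delta}{60q}\ge36 .
\]
Theorem~\ref{thm:stark} therefore applies to $\ee=\overline{\vec{x}}-\xs$ and gives
\begin{equation}\label{eq:pilot}
  P\coloneqq\E\norm{\ee}_{\HH}^2\le E_0+Cq\sigma^2/\delta .
\end{equation}

For $\pi=\min\{1,\ell g/t\}$ and any fixed row, \eqref{eq:score} implies
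\[
  \E\frac{\psi(\uu)}{t\,\pi(\uu)}
  =\E\max\Bigl\{\frac{\psi(\uu)}{t},\ \frac{\overline\psi}{\ell}\cdot\frac{\psi(\uu)}{\overline\psi\,g(\uu)}\Bigr\}
  \le(1+C\delta)\,q_{\mat{W}} .
\]
Write $\HH^{-1}\ff=-\ee+\vec{\Delta}$.
The function $g$ is independent of $\ee$, and $t/N\le1+C\delta$.
Lemma~\ref{lem:select} with the weight $\HH^{-1}\mat{W}\HH^{-1}$ gives $\E[\vec{\Delta}\mid\ee]=\vec{0}$ and
\begin{equation}\label{eq:D}
  D\coloneqq\E\norm{\vec{\Delta}}_{\mat{W}}^2\le(1+C\delta)\,q_{\mat{W}}\,(\sigma^2+P).
\end{equation}

The final error is $\xh-\xs=\vec{\Delta}+(\mat{S}-\HH^{-1})\ff$.
Because $\HH\preceq\mat{W}$, we have $\E\norm{\ff}_{\HH^{-1}}^2\le P+D$.
Lemma~\ref{lem:solve}(c) shows
\[
  \E\norm{(\mat{S}-\HH^{-1})\ff}_{\mat{W}}^2\le\frac{4\norm{\HH^{-1}\mat{W}\HH^{-1}}}{L}\,(P+D)\le8\delta^3(P+D).
\]
The last step uses $K/L\le2q/\delta\le2\delta^3$ if $\mat{W}=\HH$, and $K^2/L\le\delta^4$ if $\mat{W}=\Id$.
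The inequality $(a+b)^2\le(1+\delta)a^2+2b^2/\delta$ now yields
\[
  \E\norm{\xh-\xs}_{\mat{W}}^2\le(1+\delta)D+16\delta^2(P+D).
\]
Insert \eqref{eq:pilot} and \eqref{eq:D}, and use $q\le\delta^4$ and $q\le q_{\mat{W}}$.
For $\mat{W}=\Id$, the last inequality holds because $\max_{\uu}\psi(\uu)\ge\E\psi(\uu)=\tr\HH^{-1}\ge K\ge d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mat{W}=\HH$ and $c\le c_0^4$, so that $q\le\delta^4$.
The first condition in \eqref{eq:score} is Lemma~\ref{lem:probe}(a).
For the second, fix a row $\uu$ and let $\vec{y}=\HH^{-1}\uu/\sqrt{\psi(\uu)}$.
Then $(\uu^\top\vec{y})^2=\psi(\uu)$, $\norm{\vec{y}}_{\HH}=1$, and $\norm{\vec{y}}^2\le K$.
By Lemma~\ref{lem:probe}(b),
\[
  \frac{\psi(\uu)}{d\,g(\uu)}\le\frac{2}{2-\delta}\cdot\frac{Y}{Z},
  \qquad
  Y\coloneqq\max\Bigl\{1,\ \frac{2K}{\delta L}+\frac1L\sum_{s=1}^{L-1}(\uu_s^\top\vec{y})^2\Bigr\}.
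\]
The terms $(\uu_s^\top\vec{y})^2$ are independent, have mean one, and are at most $K$.
Since $K/L\le2\delta^3$, it follows that $\E(Y-1)^2\le C\delta^2$.
The inverse moments $\E Z^{-1}=k/(k-2)$ and $\E Z^{-2}=k^2/((k-2)(k-4))$ give
\begin{equation}\label{eq:chi}
  \E(Z^{-1}-1)^2\le C/k\le C\delta^2 .
\end{equation}
Hence $\E|Y/Z-1|\le C\delta$, which proves \eqref{eq:score}.

If $c_0$ is small enough, Lemma~\ref{lem:refine} gives $\E\norm{\xh-\xs}_{\HH}^2\le(1+\eta)q\sigma^2+E_0$.
Multiply by $K$ and note that $\norm{\vec{v}}^2\le K\norm{\vec{v}}_{\HH}^2=\norm{\A^+}^2\norm{\A\vec{v}}^2$ on $\operatorname{range}(\A^\top)$.
The algorithm holds $\mathcal{O}(k)$ vectors and performs $\mathcal{O}(k)$ vector operations per draw.
\end{proof}

\subsection{Optimal row-access methods}\label{sec:optimal}

The value $d/\ell$ is a worst case over matrices.
For a particular matrix, a different choice of probes can do better.
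Let $h_i$ be the squared norm of the $i$th column of $\A^+$, and define
\[
  Q(\A)\coloneqq\max\Bigl\{\frac1t\max_i\frac{h_i}{p_i},\ \frac{\norm{\A^+}_{\rm F}^2}{\ell}\Bigr\}\le q\,\norm{\A^+}^2 .
\]

\begin{theorem}[Matrix-dependent prefactor]\label{thm:instance}
In the setting of Theorem~\ref{thm:main}, assume also that $\A$ has full column rank and $t\ge C\kd^4/\eta^5$.
Replace line~\ref{line:score} of Algorithm~\ref{alg:refined} by the rule \eqref{eq:newscore}.
Then the same bounds on draws, queries, memory, and work hold, and
\[
  \E\norm{\xh-\xs}^2\le e^{-c\eta/q}\,\norm{\A^+}^2\norm{\A(\vec{x}_0-\xs)}^2+(1+\eta)\,Q(\A)\,\norm{\vec{r}}^2 .
\]
\end{theorem}

The rule and the proof are in Appendix~\ref{app:instance}.
Per query, the factor $(2\kd^2-1)\norm{\A^+}^2$ of Theorem~\ref{thm:tark} has become $\norm{\A^+}_{\rm F}^2$.
When one singular value is much smaller than the others, this gains almost a factor of $d$ over Theorem~\ref{thm:main}.

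A matching lower bound must involve problems too tall to be read in full.
Let $\A_M$ consist of $M$ copies of each row $\vec{a}_i^\top/\sqrt M$.
It has the same singular values as $\A$, the same distribution of draws, and the same value of $Q$.

\begin{proposition}[Lower bound for every matrix]\label{prop:lower}
Let $\A$ have full column rank.
Suppose a method makes at most $t$ draws and at most $\ell$ queries in expectation, and it guarantees $\E\norm{\xh-\xs}^2\le\varepsilon\norm{\vec{b}}^2$ for all problems $(\A_M,\vec{b})$ with $M\ge1$.
Then, even if the method knows $\A$ and has unlimited memory,
\[
  \varepsilon\ge\max\Bigl\{\max_i\frac{h_i}{(\sqrt{tp_i}+1)^2},\ \frac{\norm{\A^+}_{\rm F}^2}{(\sqrt\ell+\sqrt d)^2}\Bigr\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}.
Since $\norm{\vec{b}}^2=\norm{\A\xs}^2+\norm{\vec{r}}^2$, Theorems~\ref{thm:main} and~\ref{thm:instance} with $\vec{x}_0=\vec{0}$ are guarantees of this form.
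For large budgets, the exponential coefficient is the smaller one, and $\varepsilon$ is the stated prefactor.
The lower bound is $(1-o(1))\,Q(\A)$ as $t,\ell\to\infty$, so Theorem~\ref{thm:instance} is sharp for every $\A$.

Theorem~\ref{thm:main} is sharp over the matrices with $d$ columns and Demmel condition number at most $\kd$, where $\kd^2\ge d$.
Indeed, the smallest row of a diagonal matrix has $h_i=\norm{\A^+}^2$ and $p_i=\kd^{-2}$, and the identity matrix has $\norm{\A^+}_{\rm F}^2=d\norm{\A^+}^2$.
One of these two examples forces
\[
  \varepsilon\ge\frac{q}{(1+\sqrt q)^2}\,\norm{\A^+}^2 .
\]
Thus $\kd^2$ and $d$ are both correct prefactors: the first for rows of $\A$, the second for entries of $\vec{b}$.

\subsection{Extension: semi-infinite problems}\label{sec:semi}

The upper bounds depend on the data only through the law of $(\uu,\beta)$, and $n$ never appears.
They therefore hold for the problem of minimizing $\int(b(z)-\vec{a}(z)^\top\vec{x})^2\,\mathrm{d}\rho(z)$ with square-integrable $\vec{a}$ and $b$.
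A draw samples $z$ with density proportional to $\norm{\vec{a}(z)}^2$, a query evaluates $b(z)$, and maxima over rows become essential suprema.
In this setting, a poorly conditioned basis increases the number of basis evaluations, but it does not increase the number of evaluations of the target function.

\section{Conclusion}

The condition number in the TARK bound is the cost of finding informative rows, and it need not be paid again in entries of $\vec{b}$.
Three runs of TARK on noise are enough to recognize those rows.
With a larger but fixed number of runs, one linear-memory method comes arbitrarily close to the optimal constants for both resources.

The results have limitations.
The query budget holds in expectation.
The exponential term has a worse constant per draw than the one in Theorem~\ref{thm:tark}, and it measures the initial error in the residual norm, which can add $\mathcal{O}(\gamma^{-1}\log\kd)$ rounds of burn-in.
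The thresholds in Theorems~\ref{thm:main} and~\ref{thm:instance} have not been optimized, and we report no numerical experiments.
Plain TARK remains the natural choice when queries are cheap and moderate accuracy suffices.

\appendix

\section{Lower bounds}\label{app:lower}

Like \cite[Prop.~1]{EGW}, the proof averages over a Gaussian right-hand side.
Here the noise variances are adapted to the matrix.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Queries.}
Let $\mat{G}=\A^\top\A$ and $F=\norm{\A^+}_{\rm F}^2$.
Then $h_i=\norm{\mat{G}^{-1}\vec{a}_i}^2>0$ and $F=\sum_ih_i=\tr\mat{G}^{-1}$.
Sample $\vec{\vartheta}\sim\mathcal{N}(\vec{0},v\mat{G}^{-1})$, and give copy $j$ of row $i$ the entry
\[
  \bigl(\vec{a}_i^\top\vec{\vartheta}+\sqrt{h_i}\,\zeta_{ij}\bigr)/\sqrt M,
\]
with independent standard Gaussians $\zeta_{ij}$.
Then $\E\norm{\vec{b}}^2=vd+F$ and $\E\norm{\xs-\vec{\vartheta}}^2=\sum_ih_i^2/M$.

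Suppose the method has read $n_i$ distinct entries among the copies of row $i$.
Its decisions depend on $\vec{\vartheta}$ only through entries already read, so they do not alter the likelihood.
The posterior law of $\vec{\vartheta}$ is therefore Gaussian with precision matrix
\[
  \mat{\Lambda}=\mat{G}/v+\sum_in_i\,\vec{a}_i\vec{a}_i^\top/h_i ,
\]
and $\E\norm{\xh-\vec{\vartheta}}^2\ge\E\tr\mat{\Lambda}^{-1}$.
By the Cauchy--Schwarz inequality for the trace,
\[
  F^2\le\tr(\mat{\Lambda}^{-1})\,\tr(\mat{G}^{-1}\mat{\Lambda}\mat{G}^{-1})
  =\tr(\mat{\Lambda}^{-1})\,\Bigl(F/v+\sum_in_i\Bigr).
\]
Jensen's inequality gives $\E\norm{\xh-\vec{\vartheta}}^2\ge F^2/(F/v+\ell)$.
Apply the assumed guarantee and the triangle inequality in mean square, and let $M\to\infty$.
The result is $\varepsilon(vd+F)\ge F^2/(F/v+\ell)$.
The choice $v=F/\sqrt{d\ell}$ yields $\varepsilon\ge F/(\sqrt\ell+\sqrt d)^2$.

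\emph{Draws.}
Fix $i$ and sample a scalar $\vartheta\sim\mathcal{N}(0,v)$.
Give copy $j$ of row $i$ the entry $(\vartheta+\zeta_j)/\sqrt M$, and set all other entries to zero.
Then $\E\norm{\vec{b}}^2=1+v$, and $\xs$ equals $\vartheta+\frac1M\sum_j\zeta_j$ times the $i$th column of $\A^+$.
Only drawn rows can be queried, so $\E n_i\le tp_i$.
The posterior variance of $\vartheta$ is $1/(1/v+n_i)$.
The same steps give $\varepsilon(1+v)\ge h_i/(1/v+tp_i)$.
Choose $v=(tp_i)^{-1/2}$.
\end{proof}

The worst-case bound on rows persists if the method may choose which $t$ rows of an unknown matrix to open.
Let the rows be standard basis vectors stored in uniformly random order, with the rarest vector making up a fraction $\kd^{-2}$ of them.
Each newly opened row is uniform among the unopened ones.
The method thus sees at most $t/\kd^2$ rare rows in expectation, which is the only property of draws used above.

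\section{Proof of the matrix-dependent bound}\label{app:instance}

The Euclidean error calls for query probabilities proportional to $\psi(\uu)=\norm{\HH^{-1}\uu}^2$.
Apply $\textsc{Solve}(L,\cdot)$ to $k$ independent standard Gaussian vectors $\vec{\zeta}_j$, using the same rows and hence the same matrix $\mat{S}$.
Set $\phi(\uu)=\frac1k\sum_j(\uu^\top\mat{S}\vec{\zeta}_j)^2$.
Then draw $L$ further rows $\uu_1',\ldots,\uu_L'$ and define
\begin{equation}\label{eq:newscore}
  g(\uu)=\delta+(1-\delta)\,\frac{(L+1)\,\phi(\uu)}{\Sigma+\phi(\uu)},
  \qquad \Sigma=\sum_{s=1}^L\phi(\uu_s'),
\end{equation}
with the convention $0/0=0$.
This rule takes at most $2L$ draws, no queries, and $\mathcal{O}(kd)$ memory.

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
The hypothesis on $t$ ensures $L\ge K^2/\delta^4$.
We verify \eqref{eq:score} for $\mat{W}=\Id$.
An independent draw $\uu$ is exchangeable with $\uu_1',\ldots,\uu_L'$, so $\E g(\uu)\le1$.

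For the second condition, fix a row $\uu$ and put $X=\psi(\uu)/(\overline\psi g(\uu))$.
We use the bounds $\psi(\uu)\le K^2$ and $\overline\psi\ge K$.
From \eqref{eq:solve},
\[
  \mat{S}=\frac1L\sum_{1\le r\le s\le L}(\Id-\uu_{s-1}\uu_{s-1}^\top)\cdots(\Id-\uu_r\uu_r^\top),
\]
where the product is $\Id$ when $r=s$.
Reversing the order of the rows transposes this matrix, so $\mat{S}^\top$ has the same law as $\mat{S}$.
Lemma~\ref{lem:solve}(c) then gives
\begin{equation}\label{eq:transpose}
  \E\norm{\mat{S}^\top\uu-\HH^{-1}\uu}^2\le\frac{4K^2}{L}\norm{\uu}_{\HH^{-1}}^2\le4\delta^4\,\overline\psi .
\end{equation}

Let $\mathcal{E}$ be the event $\norm{\mat{S}^\top\uu}^2\ge(1-\delta)^2\psi(\uu)$.
By \eqref{eq:transpose} and Markov's inequality, $\mathcal{E}$ fails with probability at most $4\delta^2\overline\psi/\psi(\uu)$.
Since $g\ge\delta$, it follows that $\E[X\mathbf{1}_{\mathcal{E}^c}]\le4\delta$.

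On $\mathcal{E}$, write
\[
  \phi(\uu)=\norm{\mat{S}^\top\uu}^2Z,\qquad
  \frac{\Sigma}{L}=\overline\psi\,YZ',\qquad
  Y\coloneqq\frac1{L\overline\psi}\sum_{s=1}^L\norm{\mat{S}^\top\uu_s'}^2,
\]
with $Z'=1$ if $Y=0$.
Then
\begin{equation}\label{eq:X}
  X\le\frac1{1-\delta}\Bigl[\frac{Y}{(1-\delta)^2}\cdot\frac{Z'}{Z}+\frac KL\Bigr].
\end{equation}
Condition on all the rows.
Then $kZ\sim\chi_k^2$.
The variable $Z'$ is an average of $k$ independent nonnegative Gaussian quadratic forms with mean one, so its variance is at most $2/k$.
By \eqref{eq:chi} and the Cauchy--Schwarz inequality, the conditional mean of $|Z'/Z-1|$ is at most $C\delta$.

It remains to control $Y$.
We have
\[
  Y\le(1+\delta)\,\frac1{L\overline\psi}\sum_{s=1}^L\psi(\uu_s')
  +\frac2\delta\cdot\frac1{L\overline\psi}\sum_{s=1}^L\norm{\mat{S}^\top\uu_s'-\HH^{-1}\uu_s'}^2 .
\]
The first normalized sum has mean one and variance at most $K/L\le\delta^4$.
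The second has mean at most $4\delta^4$ by \eqref{eq:transpose}.
Hence $\E(Y-1)_+\le C\delta$.
Combining \eqref{eq:X} with $(YZ'/Z-1)_+\le Y|Z'/Z-1|+(Y-1)_+$ and the bound on $\mathcal{E}^c$ gives $\E(X-1)_+\le C\delta$.

Lemma~\ref{lem:refine} now applies.
For row $i$, we have $\psi(\uu)\sigma^2=(h_i/p_i)\norm{\vec{r}}^2$, and also $\overline\psi\sigma^2=\norm{\A^+}_{\rm F}^2\norm{\vec{r}}^2$.
Thus $q_{\Id}\sigma^2=Q(\A)\norm{\vec{r}}^2$.
Finally, $q_{\Id}\le Kq$, so the coefficient of $E_0$ is at most $K$ when $c_0$ is small enough.
\end{proof}

\end{document}
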